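# Optimal Exploration in Nonlinear Systems without System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning to control a nonlinear system are obtained by estimating its dynamics, and they pay for that estimate. With $d_\phi$ features and a $d_x$-dimensional state, the best known regret over $T$ episodes is of order $\sqrt{d_\phi(d_\phi+d_x)T}$. For many kernels the corresponding bound is not even sublinear.

We show that this price is unnecessary. For systems with Gaussian noise whose unknown drift lies in a ball of any normed function space, we give an algorithm with regret $\widetilde O(H^4\sqrt{d_T\,T\log U})$ against the best of all policies. Here $H$ is the horizon, $U$ the number of inputs and $d_T$ the effective dimension of the space. The bound involves neither the state dimension nor a covering number of models or policies, and it needs no smoothness or excitation. It is minimax optimal for every such space, up to logarithms and the power of $H$. Certainty equivalence, by contrast, can need $\sqrt{d_x}$ episodes with a single feature.

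The algorithm rests on an experiment design routine for general Markov decision processes (MDPs), whose number of rounds does not depend on the model class. This routine also yields, in polynomial time, the order-optimal regret for kernel MDPs sought in an open problem of Vakili (2024).

## 1 Introduction

The standard way to control an unknown system is to explore it, fit a model, and plan in the fitted model. Wagenmaker, Shi and Jamieson (2023) argued that exploration should serve the control task rather than the model. They showed how to do this optimally, for large $T$, in smooth systems that are linear in known features. Their guarantee, however, starts only after a polynomial burn-in in which every parameter is estimated accurately. This leaves two questions.

***Must a learner pay for estimating the model?*** Existing regret bounds multiply two complexities. One counts the directions to be explored, and the other is the size of a confidence set for the whole model. The second factor brings in the state dimension and squares the feature dimension. For rich model classes it makes the bounds vacuous.

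***Can good exploration policies be found without paying that price?*** Confidence intervals for a single prediction are much narrower than those for a whole model, but they require non-adaptive data. Exploration in a nonlinear system must be adaptive. The usual design routines adapt about once per direction, so collecting fresh data in each round brings the second factor back.

We answer both questions for systems of the form
$$x_{h+1}=g(x_h,u_h)+f_\star(\phi(x_h,u_h))+w_h,\qquad w_h\sim\mathcal N(0,\sigma^2I_{d_x}).\tag{1}$$
The nominal dynamics $g$, the feature map $\phi$ and the noise level $\sigma>0$ are known. The function $f_\star$ is unknown. Taking $g=0$ and $f_\star$ linear gives the model $A_\star\phi(x_h,u_h)+w_h$ of Wagenmaker et al. (2023). Our contributions are as follows.

1. We determine the minimax regret for (1) over any norm ball of functions, up to logarithms and the dependence on $H$ (Theorems 1 and 3). Features that near-optimal controllers avoid affect only a term of order $d_T\,\mathrm{polylog}\,T$ (Theorem 2).
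2. We show that certainty equivalence cannot achieve this dimension-free rate (Theorem 4).
3. We give a design routine that covers all policies in $O(H\log U+\log T)$ rounds, without a regret minimization oracle (Theorem 5). It also applies to linear and kernel MDPs (Corollary 1).

The table omits powers of $H$ and $\log T$, and $\gamma_T$ is the maximum information gain.

| Model | Best general bound we know of | This paper |
|---|---|---|
| (1), $f_\star$ linear | $\sqrt{d_\phi(d_\phi+d_x)T}$ | $\sqrt{d_\phi T\log U}$ |
| (1), $f_\star$ in a kernel space | $\sqrt{\gamma_T(\gamma_T+d_x)T}$ | $\sqrt{\gamma_TT\log U}$ |
| Linear MDP | $d\sqrt T$ | $\sqrt{dT\log U}$ |
| Kernel MDP | at least $\gamma_T\sqrt T$ | $\sqrt{\gamma_TT\log U}$ |

### 1.1 Motivating Example

Suppose the next state is $a+w$, with $a$ unknown and $w\sim\mathcal N(0,I_{d_x})$. Let $\hat a$ be the mean of $N$ observations. Its squared error is about $d_x/N$, so the model is poor until $N\gtrsim d_x$.

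A planner only needs the number $\mathbb EV(a+w)$ for a given value function $V$ with range $[0,1]$. Certainty equivalence uses $\mathbb E_wV(\hat a+w)$. Averaged over the data, this simulates states with covariance $(1+1/N)I$. Their norms distinguish them from real states until $N\gtrsim\sqrt{d_x}$.

Now plan with less noise, using $\mathbb E_wV(\hat a+\sqrt{1-1/N}\,w)$. The estimation error supplies exactly the missing variance, so this estimate is unbiased. By Gaussian concentration its error is $O(N^{-1/2})$ in every dimension. Accurate planning is therefore possible with a very inaccurate model. The remaining difficulty is to explore while keeping the independence that this argument uses.

## 2 Related Work

**Learning to control nonlinear systems.** Mania et al. (2022) study active identification of systems that are linear in known features. Wagenmaker et al. (2023) obtain task-dependent rates for these systems, and Lee et al. (2024) extend them to smooth parametric models. Both assume excitation and a burn-in polynomial in $d_x$. The closest result to ours is the regret bound of Kakade et al. (2020), shown in the first two rows of the table. Other algorithms for kernel dynamics also use confidence sets for the whole model (Curi et al., 2020; Sukhija et al., 2023). Flynn et al. (2026) analyze posterior sampling under Gaussian process priors.

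**Reinforcement learning with function approximation.** General bounds multiply an exploration complexity by a log-covering number (Osband and Van Roy, 2014; Foster et al., 2021a). For linear MDPs (Jin et al., 2020), regret $d\sqrt T$ is optimal when there are exponentially many actions (He et al., 2023). Wagenmaker and Jamieson (2022) obtain instance-dependent bounds there, with lower-order terms polynomial in $d$. For kernel MDPs, the bound of Yang et al. (2020) can be superlinear, and Vakili (2024) asked whether the kernel bandit rate is attainable. Vakili and Olkhovskaya (2023) use domain partitioning under an eigenvalue decay condition, Kayal et al. (2025) study reward-free sample complexity, and Hu and Simchi-Levi (2026) treat minimax regret for Sobolev kernels. We assume nothing about the spectrum of the kernel or the geometry of the state space.

**Experiment design.** Our routine is a dynamic version of the multiplicative algorithm for optimal design (Silvey et al., 1978). In the one-step case with known features, its telescoping analysis is that of Cohen et al. (2019). The policy update has the form of the expectation-maximization update of Dayan and Hinton (1997). The new step is to carry the analysis through unknown transitions, by applying Hölder's inequality to geometric means of value functions. Withholding outcomes from the sampling rule goes back to Auer (2002) and Valko et al. (2013). We also use action elimination (Even-Dar et al., 2006) and comparison with the uniformly random policy (Kearns et al., 1999).

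**Estimation of functionals.** Our regression weights are those of optimal recovery (Donoho, 1994). Reducing the variance to remove bias in a Gaussian model is classical (Kolmogorov, 1950), and a related $\sqrt{d_x}$ threshold appears in sample amplification (Axelrod et al., 2020). Our effective dimension is a total sensitivity in the sense of Langberg and Schulman (2010). Theorem 3(a) follows the pattern of star-number lower bounds (Foster et al., 2021b).

## 3 Preliminaries

**Notation.** $C$ and $c$ denote positive universal constants, and $\Phi$ is the standard normal distribution function. We write $[a]$ for the projection of $a\in\mathbb R$ onto $[0,1]$. The map $\phi$ takes values in a measurable space $\mathcal S$. For a state-input pair $z=(x,u)$ we abbreviate $f(\phi(z))$ to $f(z)$.

**Setting.** Each episode starts at a fixed state $x_1$ and lasts $H$ steps. A policy $\pi$ has cost $J(\pi)=\mathbb E_\pi\sum_hc_h(x_h,u_h)$, and $J^\star$ is the minimum over all policies. A learner that plays $\pi_1,\dots,\pi_T$, with $T\ge2$, has regret
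$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(J(\pi_t)-J^\star\big).$$
Returning a uniformly chosen $\pi_t$ gives a controller with expected excess cost $\mathrm{Reg}_T/T$. We write $P_hV(z)=\mathbb E[V(x_{h+1})\mid z_h=z]$ and $\mathsf B_hV=c_h+P_hV$. The symbols $\mathbb E_\pi$ and $\mathbb P_\pi$ always refer to a fresh trajectory of the true system, with all data held fixed.

### 3.1 Regularity Assumptions

**Assumption 1 (Model Class).** $\mathcal F$ is a known normed space of real functions on $\mathcal S$ with bounded point evaluations. For every unit vector $v$, the function $\langle v,f_\star\rangle$ lies in $\mathcal F$ and has norm at most $\sigma$.

**Assumption 2 (Inputs and Costs).** The input set $\mathcal U$ has finite size $U\ge2$. The costs $c_h$ are known and take values in $[0,1/H]$.

Any known norm bound can be turned into $\sigma$ by rescaling the norm. Remark 1 treats continuous inputs. All functions are measurable, and we take the unit ball of $\mathcal F$ to be sequentially separable under pointwise convergence, so that suprema over it are measurable.

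The *effective dimension* of $\mathcal Z\subseteq\mathcal S$ is
$$d_T(\mathcal Z)=\sup_{n\le T}\ \sup_{z_1,\dots,z_n\in\mathcal Z}\ \sum_{i=1}^n\ \sup_{f\ne0}\frac{f(z_i)^2}{\|f\|^2+\sum_jf(z_j)^2},$$
and $d_T=d_T(\mathcal S)$. Always $d_T\le T$. Three cases are of particular interest.

- For linear functions on $\mathbb R^{d_\phi}$, the summands are at most the leverage scores of the points. Hence $d_T\le d_\phi$, whatever the sizes of $A_\star$, $\phi$ and $\sigma$.
- In a reproducing kernel Hilbert space with Gram matrix $G$, the sum is $\mathrm{tr}(G(G+I)^{-1})$. Hence $d_T\le\gamma_T:=\sup\log\det(I+G)$. For the Matérn-$\nu$ kernel on $[0,1]^m$, $\gamma_T=\widetilde O(T^{m/(2\nu+m)})$ (Vakili et al., 2021).
- For the Hölder space $C^\nu([0,1]^m)$, $d_T=O(T^{m/(2\nu+m)})$ (Appendix A).

## 4 Optimal Exploration without Identification

A dataset $\mathcal D$ is a list of *queries* $z_i$ and *outcomes* $y_i$, the next states. We call it *non-adaptive* if, given all its queries, its outcomes are independent and follow the true transition law. Its *width* at $z$ is
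$$s_{\mathcal D,\lambda}(z)=\sup_{f\ne0}\frac{|f(z)|}{\big(\lambda\|f\|^2+\sum_if(z_i)^2\big)^{1/2}},\qquad s_{\mathcal D}=s_{\mathcal D,1}.$$
Let $\alpha=\alpha(z)$ be the unique minimizer of
$$\|\alpha\|_2^2+\sup_{\|f\|\le1}\Big(f(z)-\sum_i\alpha_if(z_i)\Big)^2.\tag{2}$$
In a Hilbert space these are the ridge regression weights. Put $\hat m(z)=g(z)+\sum_i\alpha_i(y_i-g(z_i))$. If $s_{\mathcal D}(z)\le1/2$, define
$$\hat P_{\mathcal D}V(z)=\mathbb E_{\zeta\sim\mathcal N(0,I)}\,V\Big(\hat m(z)+\sigma\sqrt{1-\|\alpha\|_2^2}\;\zeta\Big).\tag{3}$$
Otherwise set $\hat P_{\mathcal D}V(z)=1/2$. For data from step $h$, let $\hat{\mathsf B}_{\mathcal D}V=c_h+\hat P_{\mathcal D}V$.

**Proposition 1.** *Let Assumption 1 hold and let $\mathcal D$ be non-adaptive. Fix $z$, $t\ge0$ and $V:\mathbb R^{d_x}\to[0,1]$. Conditionally on the queries,*
$$\mathbb P\big(|\hat P_{\mathcal D}V(z)-P_hV(z)|>(1+t)\,s_{\mathcal D}(z)\big)\le2e^{-t^2/2}.\tag{4}$$

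The error in $\hat m(z)$ can be of order $\sigma\sqrt{d_x}\,s_{\mathcal D}(z)$, but no dimension appears in (4).

### 4.1 Algorithm and Upper Bound

A *menu* $\mathcal M$ assigns a nonempty set $\mathcal M_h(x)\subseteq\mathcal U$ to each step and state. We write $\Pi(\mathcal M)$ for the randomized Markov policies that use only those inputs. Throughout,
$$K=\lceil\log_2(U^HT^4)\rceil,\qquad\beta=1+\sqrt{2\log(2T^2)}.$$

**Algorithm 1.** Start with $\mathcal M_h(x)=\mathcal U$. For epochs $j=1,2,\dots$, until $T$ episodes have been played:

1. Run Cover$(\mathcal M,N_j)$ (Algorithm 2) with $N_j=2^{j-1}$. It returns datasets $\mathcal E_1,\dots,\mathcal E_H$.
2. Set $V^\pm_{H+1}=0$. For $h=H,\dots,1$, set
$$Q_h^\pm=\big[\hat{\mathsf B}_{\mathcal E_h}V^\pm_{h+1}\pm2\sqrt K\,s_{\mathcal E_h}\big],\qquad V_h^\pm(x)=\min_{u\in\mathcal M_h(x)}Q_h^\pm(x,u).$$
3. Remove $u$ from $\mathcal M_h(x)$ if $\min\{Q_h^-(x,u),Q_h^+(x,u)\}>V_h^+(x)$.

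A minimizer of $Q_h^+(x,\cdot)$ is never removed, so the menus stay nonempty.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le CH^4\sqrt{(1+d_T)\,T\,\log(UT)\log T}.$$

For linear $f_\star$, this gives a controller with expected excess cost $\varepsilon$ after $\widetilde O(H^8d_\phi\log U/\varepsilon^2)$ episodes, although the model has $d_xd_\phi$ parameters. For Matérn and Hölder classes the regret is $\widetilde O(T^{(\nu+m)/(2\nu+m)})$, which is sublinear for every $\nu>0$. The bound $\gamma_T\sqrt T$ is vacuous when $\nu\le m/2$.

The algorithm also adapts to the part of the system that matters for the task.

**Theorem 2.** *Suppose in addition that $\mathcal Z\subseteq\mathcal S$ and $\Delta\in(0,\infty]$ satisfy*
$$\mathbb P_\pi(\phi(z_h)\notin\mathcal Z)\le\frac{J(\pi)-J^\star}{\Delta}+\frac1T\qquad\text{for all }\pi,h.$$
*Then Algorithm 1, which knows neither $\mathcal Z$ nor $\Delta$, satisfies*
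$$\mathrm{Reg}_T\le CH^4\sqrt{(1+d_T(\mathcal Z))\,T\log(UT)\log T}+\frac{CH^8d_T}{\Delta}\log(UT)\log^2T.$$

Theorem 1 is the case $\mathcal Z=\mathcal S$, $\Delta=\infty$. With $\Delta=\infty$ one may also take any region that every policy leaves with probability at most $1/T$. This covers kernels on unbounded state spaces.

**Remark 1 (Continuous Inputs).** Let $\mathcal U$ be the unit ball of $\mathbb R^{d_u}$. Suppose $c_h$ and $(g+f_\star\circ\phi)/\sigma$ are Hölder in $u$, with exponent $a$ and constant $L\ge1$. By (A.2) below, the optimal action-value function is then Hölder in $u$ with constant $2L$. Restricting to a net of mesh $(2LHT)^{-1/a}$ loses at most $1/T$ per episode. Theorem 1 therefore holds with $\log U=O(a^{-1}d_u\log(LHT))$. For linear $f_\star$ the regret is $\widetilde O(H^4\sqrt{d_\phi d_uT})$.

**Remark 2 (Limitations).** Our power of $H$ is worse than that of Kakade et al. (2020), and we do not expect it to be tight. Our rates do not imply the $1/T$ excess cost that Wagenmaker et al. (2023) obtain under smoothness and curvature assumptions. As in both papers, the guarantee for (1) is statistical: evaluating the value functions requires dynamic programming in a nonlinear system.

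### 4.2 Lower Bounds

A *task* specifies $\mathcal U$, $H$, $x_1$, $g$, $\phi$ and the costs. We take $\sigma=1$. We also assume that $\mathcal S$ has a point where all of $\mathcal F$ vanishes, since adding one does not change $d_T$.

**Theorem 3.** *In each case below there is a task with $d_x=1$ such that every learner returning a policy $\hat\pi$ after $T$ adaptive episodes obeys the stated bound for some $f_\star$ satisfying Assumption 1.*

*(a) For every $\mathcal F$ and $T\ge2$, with $H=2$ and $U\le T+1$:*
$$\mathbb EJ(\hat\pi)-J^\star\ge c\sqrt{d_T/(T\log T)}.$$

*(b) For linear functions, with $H=3$, $U=2^b$, $b\le d_\phi$ and $T\ge bd_\phi$:*
$$\mathbb EJ(\hat\pi)-J^\star\ge c\sqrt{d_\phi\log U/T}.$$

Multiplying by $T$ gives lower bounds on regret. So for every normed space, the minimax regret over tasks with bounded horizon and polynomially many inputs is $\widetilde\Theta(\sqrt{d_TT})$ once $d_T\ge1$.

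The next result shows that the change of planning rule in (3) matters.

**Theorem 4.** *Let $d_x\to\infty$ and $T=o(\sqrt{d_x})$. Let $\hat A$ be either (i) the output of any identification procedure that does not see the cost, or (ii) the least-squares estimate after any exploration strategy. Then there is an instance with $d_\phi=1$, $U=H=2$ and $\|A_\star\|=2$ on which, with probability tending to one, the optimal policy for $\hat A$ has excess cost at least $1/10$.*

On the same instances, Algorithm 1 reaches any fixed accuracy in a number of episodes independent of $d_x$.

## 5 Experiment Design in General Dynamical Systems

We now replace (1) by an arbitrary MDP with transition kernels $P_h$, $U$ inputs and costs in $[0,1/H]$. The mean costs $c_h$ may be unknown, in which case an outcome includes the realized cost. We keep $\phi$ and $\mathcal F$, which define the widths, and assume only the following.

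**Assumption 3 (Pointwise Backups).** For non-adaptive data $\mathcal D$ from step $h$, there are estimators $\hat P_{\mathcal D}V\in[0,1]$ of $P_hV$ and $\hat{\mathsf B}_{\mathcal D}V$ of $\mathsf B_hV$. Each satisfies the tail bound (4) for every fixed $z$ and every fixed $V$ with range in $[0,1]$.

**Theorem 5.** *Let Assumption 3 hold and let $2HKN\le T$. Suppose $\mathbb P_\pi(\phi(z_h)\notin\mathcal Z)\le\eta$ for all $h$ and all $\pi\in\Pi(\mathcal M)$. Put*
$$\omega=\frac{\sqrt{1+d_T(\mathcal Z)}+\sqrt{\eta\,d_T}}{\sqrt N}.$$
*Then Cover$(\mathcal M,N)$ plays $K$ policies from $\Pi(\mathcal M)$, for $2HKN$ episodes in total. Given all the queries in $\mathcal E_1,\dots,\mathcal E_H$, all their outcomes are independent and follow the true laws. Moreover, for each $h$,*
$$\mathbb E\sup_{\pi\in\Pi(\mathcal M)}\mathbb E_\pi\min\{1,\sqrt K\,s_{\mathcal E_h}(z_h)\}\le24H\beta\omega.$$

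### 5.1 Overview of the Cover Algorithm

A *step-$h$ batch* from $\pi$ is obtained by running $\pi$ for $N$ new episodes and keeping only the $h$-th transition of each.

**Algorithm 2: Cover$(\mathcal M,N)$.** Let $\pi^1_h(\cdot\mid x)$ be uniform on $\mathcal M_h(x)$. For $k=1,\dots,K$, set $V^k_{H+1}=0$ and do the following for $h=H,\dots,1$:

1. Collect two step-$h$ batches from $\pi^k$: a working batch $\mathcal D_h^k$ and a sealed batch $\mathcal E_h^k$. Do not read the outcomes of the sealed batch.
2. With $r_h^k=\min\{1,s_{\mathcal E_h^k,1/K}\}$, set
$$Q_h^k=\min\Big\{1,\ \hat P_{\mathcal D_h^k}V_{h+1}^k+\beta s_{\mathcal D_h^k}+r_h^k+\frac1T\Big\}.$$
3. Set
$$V_h^k(x)=\sum_u\pi_h^k(u\mid x)Q_h^k(x,u),\qquad\pi_h^{k+1}(u\mid x)=\pi_h^k(u\mid x)\frac{Q_h^k(x,u)}{V_h^k(x)}.$$

Return the concatenations $\mathcal E_h$ of $\mathcal E_h^1,\dots,\mathcal E_h^K$.

The value $V_1^k(x_1)$ measures the uncertainty that $\pi^k$ meets under its own data, so it is always small. The update telescopes at each state: in geometric mean over the rounds, no available input beats the played policy by more than a factor $U^{1/K}$. Hölder's inequality carries geometric means through transitions. Hence no policy meets much more than $U^{H/K}\le2$ times the on-policy uncertainty. Because this error is multiplicative, $K$ need not grow polynomially with the accuracy or with $d_T$. Fresh data in every round is therefore affordable.

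### 5.2 From Theorem 5 to Theorem 1

After an epoch, the intervals $[Q_h^-,Q_h^+]$ are narrow on average under every policy in the menu, so every surviving policy is nearly optimal. We never require the intervals to hold at all states. It is enough that the states where they fail are hard to reach. Every trajectory law has density at most $U^H$ with respect to that of the uniformly random policy, so a pointwise failure probability of order $2^{-K}$ suffices. This is why no covering number appears.

The proof uses (1) only through Assumption 3, which gives the following.

**Corollary 1 (Linear and Kernel MDPs).** *Suppose that $P_hV$ and $\mathsf B_hV$ lie in the unit ball of $\mathcal F$ for all $h$ and all measurable $V$ with range in $[0,1]$. Then the bounds of Theorems 1 and 2 hold, even if the costs are unknown. If $\mathcal F$ is a Hilbert space, the algorithm uses $\mathrm{poly}(T,H,U)$ arithmetic operations and kernel evaluations.*

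The regret is thus $\widetilde O(H^4\sqrt{dT\log U})$ in linear MDPs and $\widetilde O(H^4\sqrt{\gamma_TT\log U})$ in kernel MDPs. Bounded continuous input sets are covered, as in Remark 1, when the kernel is Hölder continuous. This answers the question of Vakili (2024) for the dependence on $T$.

## A Technical Tools

**The weights.** Write $s=s_{\mathcal D}(z)$. Embed $\mathcal F$ in $\mathcal F\times\mathbb R^n$ by $f\mapsto(f,(f(z_i))_i)$, and give the product the norm $(\|f\|^2+\|y\|_2^2)^{1/2}$. On the image, $f(z)$ is a linear functional of norm $s$. By the Hahn–Banach theorem, $f(z)=\xi(f)+\sum_ia_if(z_i)$ for some $\xi,a$ with $\|\xi\|_*^2+\|a\|_2^2=s^2$. So the minimum of (2) is at most $s^2$, and
$$\|\alpha\|_2\le s,\qquad\Big|f(z)-\sum_i\alpha_if(z_i)\Big|\le s\|f\|\quad\text{for all }f\in\mathcal F.\tag{A.1}$$

**Proof of Proposition 1.** If $s>1/2$, the error is at most $1/2<s$. Suppose $s\le1/2$. We use the standard bound
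$$\mathrm{TV}\big(\mathcal N(x,\tau^2I),\mathcal N(x',\tau^2I)\big)\le\frac{\|x-x'\|_2}{\sqrt{2\pi}\,\tau}.\tag{A.2}$$
Let $m=g(z)+f_\star(z)$. Given the queries, $\hat m(z)$ has the law of $m+b+\sigma\|\alpha\|_2\chi$, where $\chi\sim\mathcal N(0,I)$ and $b=\sum_i\alpha_if_\star(z_i)-f_\star(z)$. Applying (A.1) to $\langle v,f_\star\rangle$ for each unit $v$ gives $\|b\|_2\le\sigma s$.

The variances of the two Gaussian terms in (3) add up to $\sigma^2$. Hence the mean of $\hat P_{\mathcal D}V(z)$ is $\mathbb EV(m+b+\sigma\zeta)$, which is within $s$ of $P_hV(z)$ by (A.2).

Again by (A.2), the estimate is a Lipschitz function of $\chi$ with constant $\|\alpha\|_2/\sqrt{2\pi(1-\|\alpha\|_2^2)}\le s$. An $s$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $ts$ with probability at most $2e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 5.6). ∎

**Lemma A.1 (On-Policy Width).** *Let $z_0,\dots,z_N$ be i.i.d. with $\mathbb P(\phi(z_0)\notin\mathcal Z)\le\eta$, and let $\mathcal D$ have queries $z_1,\dots,z_N$. If $\lambda\ge1/K$ and $K(N+1)\le T$, then $\mathbb E\min\{1,s_{\mathcal D,\lambda}(z_0)\}\le\sqrt2\,\omega$.*

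*Proof.* Let
$$\ell_i=\sup_{f\ne0}\frac{f(z_i)^2}{\lambda\|f\|^2+\sum_{j=0}^Nf(z_j)^2}.$$
With $s=s_{\mathcal D,\lambda}(z_0)$ we have $\ell_0=s^2/(1+s^2)$, so $\min\{1,s\}\le\sqrt{2\ell_0}$.

Let $I=\{i:\phi(z_i)\in\mathcal Z\}$. Multiply each numerator and denominator by $K$, and drop the terms with $j\notin I$. This gives
$$\sum_{i\in I}\ell_i\le\sum_{i\in I}\sup_{f\ne0}\frac{Kf(z_i)^2}{\|f\|^2+K\sum_{j\in I}f(z_j)^2}\le d_T(\mathcal Z),$$
where the last step applies the definition with each point repeated $K$ times. By exchangeability, $\mathbb E[\ell_0\mathbf 1\{0\in I\}]\le d_T(\mathcal Z)/N$. Likewise $\mathbb E\ell_0\le d_T/N$. Apply Cauchy–Schwarz separately on $\{0\in I\}$ and on its complement. ∎

**Lemma A.2 (Pooling).** *At every $z$, $\min\{1,\sqrt K\,s_{\mathcal E_h}\}\le\sqrt2\,\big(\prod_kr_h^k\big)^{1/K}$.*

*Proof.* If all of $\mathcal F$ vanishes at $z$, both sides are zero. Otherwise
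$$s_{\mathcal D,\lambda}(z)^{-2}=\inf_{f(z)=1}\Big\{\lambda\|f\|^2+\sum_if(z_i)^2\Big\}.$$
An infimum of a sum is at least the sum of the infima, so $s_{\mathcal E_h}^{-2}\ge\sum_ks_{\mathcal E_h^k,1/K}^{-2}$. By the AM–GM inequality,
$$\Big(\prod_kr_h^k\Big)^{-2/K}\le\frac1K\sum_k\big(1+s_{\mathcal E_h^k,1/K}^{-2}\big)\le1+\frac1{Ks_{\mathcal E_h}^2}\le\frac2{\min\{1,Ks_{\mathcal E_h}^2\}}.\qquad∎$$

**The Hölder example.** Split $[0,1]^m$ into $r^m$ equal cubes, and normalize $f$ so that $\|f\|^2+\sum_jf(z_j)^2=1$. On each cube, $f$ is within $\epsilon=O(r^{-\nu})$ of a polynomial $p$ from a space of fixed dimension $q$. Suppose the cube contains $n'$ of the points, with leverage scores $\ell_i$ for that polynomial space. Summing over $j$ in the cube,
$$f(z_i)^2\le2\ell_i\sum_jp(z_j)^2+2\epsilon^2\le4\ell_i(1+n'\epsilon^2)+2\epsilon^2.$$
The scores in a cube sum to at most $q$, so $d_T\le4qr^m+(4q+2)T\epsilon^2$. Take $r=\lceil T^{1/(2\nu+m)}\rceil$.

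## B Proof of the Main Result

We prove Theorem 2 under Assumption 3, which holds for (1) by Proposition 1. Let $J^\star(\mathcal M)=\min_{\pi\in\Pi(\mathcal M)}J(\pi)$. Let $\mathbb E_{\rm unif}$ refer to the policy that picks every input uniformly from $\mathcal U$. For every policy $\pi$ and every nonnegative function $Y$ of the trajectory,
$$\mathbb E_\pi Y\le U^H\,\mathbb E_{\rm unif}Y.\tag{B.1}$$

**Lemma B.1.** *Under the hypotheses of Theorem 5, let $\mathcal M'$ be the menu that one epoch produces from $\mathcal M$. Then*
$$\mathbb EJ^\star(\mathcal M')\le J^\star(\mathcal M)+8H^2T^{-4},$$
$$\mathbb E\sup_{\pi\in\Pi(\mathcal M')}J(\pi)\le J^\star(\mathcal M)+8H^2T^{-4}+192H^3\beta\omega.$$

*Proof.* Write $s_h=s_{\mathcal E_h}$. Let $F_h(z)$ be the indicator that
$$|\hat{\mathsf B}_{\mathcal E_h}V(z)-\mathsf B_hV(z)|>2\sqrt Ks_h(z)\quad\text{for }V=V_{h+1}^+\text{ or }V=V_{h+1}^-.$$
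Given all sealed queries, $V_{h+1}^\pm$ depend only on the outcomes in $\mathcal E_{h+1},\dots,\mathcal E_H$. They are therefore conditionally independent of the outcomes in $\mathcal E_h$. Since $K\ge5$, we have $2\sqrt K\ge1+\sqrt{2K}$. Assumption 3 then gives $\mathbb EF_h(z)\le4e^{-K}$ for each fixed $z$.

Let $b_h=F_h+\min\{1,4\sqrt Ks_h\}$, and define
$$W_h^F(x)=\max_{\pi\in\Pi(\mathcal M)}\mathbb E_\pi\Big[\sum_{i\ge h}F_i(z_i)\,\Big|\,x_h=x\Big].$$
Define $W_h^b\ge W_h^F$ in the same way from $b$. By (B.1), Fubini's theorem and Theorem 5,
$$\mathbb EW_1^F(x_1)\le4HT^{-4},\qquad\mathbb EW_1^b(x_1)\le4HT^{-4}+96H^2\beta\omega.\tag{B.2}$$

*Accuracy of the intervals.* Let $Q_h,V_h\in[0,1]$ be the true optimal value functions under the menu $\mathcal M$. We claim that for both signs and all $u\in\mathcal M_h(x)$,
$$-W_h^F(x)\le\pm(Q_h^\pm-Q_h)(x,u)\le W_h^b(x).\tag{B.3}$$
Taking minima over $u$, (B.3) implies the same bounds for $\pm(V_h^\pm-V_h)(x)$.

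We argue by backward induction. If $F_h(x,u)=1$, both $W$ terms are at least 1 and there is nothing to prove. Otherwise, before projection onto $[0,1]$, the middle term of (B.3) equals $P_h(\pm(V_{h+1}^\pm-V_{h+1}))$ plus a number in $[0,4\sqrt Ks_h]$. It thus lies between $-P_hW_{h+1}^F$ and $P_hW_{h+1}^b+4\sqrt Ks_h$. Projection moves it toward zero and makes it at most 1. The Bellman equations for $W^F$ and $W^b$ now give (B.3).

*All surviving inputs are good.* If $u\in\mathcal M_h'(x)$, then by (B.3),
$$Q_h(x,u)\le\min\{Q_h^-,Q_h^+\}(x,u)+W_h^b(x)\le V_h^+(x)+W_h^b(x)\le V_h(x)+2W_h^b(x).$$

*Some surviving input is almost optimal.* Let $u^\star$ and $\hat u$ minimize $Q_h(x,\cdot)$ and $Q_h^+(x,\cdot)$ over $\mathcal M_h(x)$. The input $\hat u$ always survives. If $u^\star$ is removed, then
$$Q_h(x,\hat u)\le V_h^+(x)+W_h^F(x)<Q_h^-(x,u^\star)+W_h^F(x)\le V_h(x)+2W_h^F(x).$$
In either case, some surviving input has $Q_h-V_h\le2W_h^F$.

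*Summing over steps.* For $\pi\in\Pi(\mathcal M)$, telescoping gives
$$J(\pi)-J^\star(\mathcal M)=\sum_h\mathbb E_\pi[Q_h(z_h)-V_h(x_h)].$$
Also $\mathbb E_\pi W_h(x_h)\le W_1(x_1)$ for both $W^F$ and $W^b$, because one may follow $\pi$ until step $h$ and then switch to a maximizing policy. Hence
$$J^\star(\mathcal M')\le J^\star(\mathcal M)+2HW_1^F(x_1),\qquad\sup_{\pi\in\Pi(\mathcal M')}J(\pi)\le J^\star(\mathcal M)+2HW_1^b(x_1).$$
Now apply (B.2). ∎

**Proof of Theorems 1 and 2.** Epoch $j$ has the deterministic length $2HKN_j$. Let $L$ be the number of completed epochs. If $L=0$, then $\mathrm{Reg}_T\le T\le\sqrt{2HKT}$, which suffices. Assume $L\ge1$, so that $2HKN_L\le T$.

Let $\mathcal M^j$ be the menu in epoch $j$, and set
$$\varepsilon_j=\sup_{\pi\in\Pi(\mathcal M^j)}J(\pi)-J^\star,\qquad e_j=\mathbb E\varepsilon_j,\qquad d_\star=1+d_T(\mathcal Z),\qquad a=192H^3\beta.$$
For $j\le L$, apply Lemma B.1 conditionally on $\mathcal M^j$, with $\eta=\varepsilon_j/\Delta+1/T$. Since $d_T\le T$,
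$$\omega\le\big(2\sqrt{d_\star}+\sqrt{d_T\varepsilon_j/\Delta}\big)/\sqrt{N_j}.$$
Iterating the first bound of the lemma gives $\mathbb EJ^\star(\mathcal M^j)\le J^\star+8(j-1)H^2T^{-4}$. The second bound and Jensen's inequality then give
$$e_{j+1}\le\frac{8jH^2}{T^4}+2a\sqrt{\frac{d_\star}{N_j}}+a\sqrt{\frac{d_Te_j}{\Delta N_j}}\le3a\sqrt{\frac{d_\star}{N_j}}+\frac{a^2d_T}{\Delta N_j}+\frac{e_j}4.$$
The last step uses $j,H,N_j\le T/8$ and the AM–GM inequality.

Let $S=\sum_{j\le L+1}N_je_j$. Multiply by $N_{j+1}=2N_j$ and sum over $j\le L$. Since $N_1e_1\le1$ and $\sum_{j\le L}\sqrt{N_j}\le4\sqrt{N_L}$,
$$S\le1+24a\sqrt{d_\star N_L}+2La^2d_T/\Delta+S/2.$$
Every policy played in epoch $j$ lies in $\Pi(\mathcal M^j)$. Therefore
$$\mathrm{Reg}_T\le2HKS\le50a\sqrt{2HKd_\star T}+8HKLa^2d_T/\Delta.$$
Finally, $K\le CH\log(UT)$, $\beta\le C\sqrt{\log T}$ and $L\le\log_2T$. ∎

**Proof of Corollary 1.** Take $\hat P_{\mathcal D}V=[\sum_i\alpha_iV(y_i)]$ and $\hat{\mathsf B}_{\mathcal D}V=\sum_i\alpha_i(\tilde c_i+V(y_i))$, where $\tilde c_i$ is the realized cost. By (A.1), each sum has bias at most $s_{\mathcal D}(z)$. The targets lie in $[0,2]$ and $\|\alpha\|_2\le s_{\mathcal D}(z)$, so Hoeffding's inequality gives (4). Projection only reduces the error. Thus Assumption 3 holds.

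In a Hilbert space, each of the polynomially many functions $Q_h^k$ and $Q_h^\pm$ has a closed kernel form once its regression targets are stored. Evaluating a menu, a policy or a value at $(h,x)$ requires only stored step-$h$ functions at the $U$ points $(x,u)$. The targets are such values at observed states, so the total work is polynomial. ∎

## C Analysis of the Experiment Design

**Proof of Theorem 5.** The update preserves supports, so every $\pi^k$ lies in $\Pi(\mathcal M)$. A sealed outcome is never read, and the rest of its episode is discarded. The joint law is therefore unchanged if all sealed outcomes are drawn at the end, independently given their queries. This proves the independence claim.

Let $F_h^k(z)$ be the indicator that
$$|\hat P_{\mathcal D_h^k}V_{h+1}^k(z)-P_hV_{h+1}^k(z)|>\beta s_{\mathcal D_h^k}(z).$$
Both $\pi^k$ and $V_{h+1}^k$ are determined before $\mathcal D_h^k$ is collected. Given that past, the batch is non-adaptive, because its transitions come from independent episodes. By Assumption 3, for each fixed $z$,
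$$\mathbb E\big[F_h^k(z)\mid\text{all earlier batches}\big]\le T^{-2}.\tag{C.1}$$

*Step 1: on-policy values are small.* At every $z$,
$$Q_h^k\le P_hV_{h+1}^k+2\beta\min\{1,s_{\mathcal D_h^k}\}+r_h^k+1/T+F_h^k.$$
Unroll this along a trajectory of $\pi^k$. Given $\pi^k$, the $h$-th query of that trajectory and the queries of both step-$h$ batches are i.i.d. Lemma A.1, (C.1), $\omega\ge2/T$ and $\beta\ge3$ give
$$\mathbb EV_1^k(x_1)\le H\big((2\beta+1)\sqrt2\,\omega+2/T\big)\le4H\beta\omega.\tag{C.2}$$

*Step 2: underestimation is rare.* Let
$$\rho_h^k=\max\{1,\ P_hV_{h+1}^k/Q_h^k\}.$$
If $F_h^k(z)=0$, then $Q_h^k(z)\ge P_hV_{h+1}^k(z)$. In every case $Q_h^k\ge1/T$. Hence $\rho_h^k\le1+TF_h^k$.

For a trajectory $\tau=(z_1,\dots,z_H)$, put $Z(\tau)=\prod_{k,h}\rho_h^k(z_h)$. Conditioning successively in (C.1), for each fixed $\tau$,
$$\mathbb EZ(\tau)\le(1+1/T)^{HK}\le e.\tag{C.3}$$

*Step 3: geometric means dominate every policy.* A bar denotes the geometric mean over $k=1,\dots,K$. For $u\in\mathcal M_h(x)$, the update gives
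$$1\ge\pi_h^{K+1}(u\mid x)\ge\frac1U\prod_k\frac{Q_h^k(x,u)}{V_h^k(x)},\qquad\text{so}\qquad\bar V_h(x)\ge U^{-1/K}\bar Q_h(x,u).\tag{C.4}$$
By the definition of $\rho_h^k$ and Hölder's inequality with $K$ equal exponents,
$$\bar\rho_h\bar Q_h\ge\prod_k(P_hV_{h+1}^k)^{1/K}\ge P_h\bar V_{h+1}.\tag{C.5}$$
Also $\bar Q_h\ge\bar r_h$, since $Q_h^k\ge r_h^k$.

Fix $h$ and any $\pi\in\Pi(\mathcal M)$, which may depend on the data. Apply (C.4) and (C.5) alternately at steps $1,\dots,h-1$. At step $h$, apply (C.4) and $\bar Q_h\ge\bar r_h$. As every $\rho$ is at least 1 and $U^{H/K}\le2$,
$$\bar V_1(x_1)\ge U^{-h/K}\,\mathbb E_\pi\Big[\bar r_h(z_h)\prod_{i<h}\bar\rho_i(z_i)^{-1}\Big]\ge\frac12\,\mathbb E_\pi\big[\bar r_h(z_h)Z(\tau)^{-1/K}\big].\tag{C.6}$$

*Step 4: conclusion.* Since $\bar r_h\le1$, considering the cases $Z\le2^K$ and $Z>2^K$ shows that
$$\bar r_h\le2\bar r_hZ^{-1/K}+2^{-K}Z.$$
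With (C.6) and (B.1), this gives
$$\sup_{\pi\in\Pi(\mathcal M)}\mathbb E_\pi\bar r_h(z_h)\le4\bar V_1(x_1)+2^{-K}U^H\,\mathbb E_{\rm unif}Z(\tau).$$
Take expectations over the data. By AM–GM, (C.2) and (C.3), the right side has mean at most $16H\beta\omega+eT^{-4}$. Lemma A.2 bounds the quantity in the theorem by $\sqrt2$ times this, which is at most $24H\beta\omega$. ∎

## D Proofs of the Lower Bounds

In all constructions $g=0$, $x_1=0$, and unspecified costs are zero.

**Proof of Theorem 3(a).** Choose $n\le T$ points $z_i\in\mathcal S$ and functions $f_i$ such that
$$\|f_i\|^2+\sum_jf_i(z_j)^2=1,\qquad f_i(z_i)\ge0,\qquad\sum_if_i(z_i)^2\ge d_T/2.$$
Order them so that $\tau_i=f_i(z_i)^2$ is nonincreasing. Since $\sum_{i\le n}1/i\le1+\log T$, some $m$ satisfies $m\tau_m\ge d_T/(2+2\log T)$.

Let $I=\{j\le m:\s_j\le2\}$, where $s_j=\sum_{i\le m}f_i(z_j)^2$. The numbers $s_j$ sum to at most $m$, so $|I|\ge m/2$. Let $z_0$ be the point where $\mathcal F$ vanishes. Take $\mathcal U=I\cup\{0\}$, $\phi(x,j)=z_j$ and $c_2=\frac12\mathbf 1\{x<0\}$. A policy whose first input is $j$ costs $\frac12(1-\Phi(f_\star(z_j)))$.

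Let $n_j$ be the expected number of uses of input $j$ when $f_\star=0$, so that $\sum_jn_j\le2T$. Then $\sum_{i\in I}\sum_{j\in I}n_jf_i(z_j)^2\le4T$. Hence some $i\in I$ has $\sum_jn_jf_i(z_j)^2\le8T/m$.

Put $\kappa=\sqrt{m/(32T)}\le1$ and consider the two systems $f_\star=\pm\kappa f_i$. The relative entropy of the data under $0$ with respect to the data under either system is at most $4\kappa^2T/m=1/8$. By Pinsker's inequality, the two systems are within total variation $1/2$ of each other.

Compare any input $j$ with input $i$ under $+\kappa f_i$, and with input $0$ under $-\kappa f_i$. This shows that its two nonnegative excess costs sum to at least
$$\tfrac12\big(\Phi(\kappa\sqrt{\tau_m})-\tfrac12\big)\ge\tfrac12\Phi'(1)\kappa\sqrt{\tau_m}.$$
One of the two expected excess costs is therefore at least $\frac18\Phi'(1)\kappa\sqrt{\tau_m}\ge c\sqrt{d_T/(T\log T)}$. ∎

**Proof of Theorem 3(b).** This is the standard Assouad argument for contextual bandits. Let $m=\lfloor d_\phi/b\rfloor$ and $\mathcal U=\{\pm1\}^b$. Split $\mathbb R\setminus\{0\}$ into $m$ cells of equal standard Gaussian mass. Set $\phi(0,u)=0$, and for $x$ in cell $i$ set $\phi(x,u)=e_i\otimes u$, padded with zeros. Let $c_3=\frac13\mathbf 1\{x>0\}$. Take $A_\star=\kappa\theta$, with $\theta$ uniform on $\{\pm1\}^{m\times b}$ and $\kappa=\sqrt{m/(8T)}$. Scaling $\phi$ up and $A_\star$ down meets any norm bound.

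The cell $i$ of $x_2$ is uniform, and input $u$ at that step yields cost $\frac13\Phi(\kappa\langle\theta_i,u\rangle)$. As $b\kappa\le1$, each coordinate with $u_j=\theta_{ij}$ adds at least $\frac23\Phi'(1)\kappa$ to this cost.

Let $n_i$ count the transitions observed from cell $i$, so that $\sum_in_i\le2T$. By Pinsker's inequality, flipping $\theta_{ij}$ changes the law of the data by at most $\kappa\sqrt{\mathbb E_\theta n_i}$ in total variation. The average of this over $i$ is at most $1/2$. So the average probability that $\hat\pi$ chooses $u_j=\theta_{ij}$ is at least $1/4$. The average excess cost is at least $\frac16\Phi'(1)b\kappa\ge c\sqrt{bd_\phi/T}$. ∎

**Proof of Theorem 4.** Write $n=d_x$ and $r=(\sqrt n/T)^{1/2}$, so $r\to\infty$. Let $\phi(x,u)=u\in\{0,1\}$ and $A_\star=2v$, with $v$ uniform on $\{\pm n^{-1/2}\}^n$. Set
$$c_1=u/8,\qquad c_2=\tfrac12\mathbf 1\{x\notin E\},\qquad E=\{x:\langle x,v\rangle\ge0,\ \|x\|_2^2\le n+r\sqrt n\}.$$
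First input $0$ costs $1/4+o(1)$ in every model. First input $1$ has true cost $1/8+\Phi(-2)/2+o(1)<0.14$ for large $n$. It therefore suffices to show that, with probability tending to one,
$$\mathbb P_w(\hat A+w\in E)\le1/2+o(1).\tag{D.1}$$
In that case the fitted model prices input $1$ at $3/8-o(1)$ or more, and it chooses input $0$.

The variable $\|\hat A+w\|_2^2$ has mean $n+\|\hat A\|_2^2$ and variance $2n+4\|\hat A\|_2^2$. If $\|\hat A\|_2^2>2r\sqrt n$, Chebyshev's inequality makes the probability in (D.1) $o(1)$. In every case that probability is at most $\Phi(\langle\hat A,v\rangle)$.

*(i)* The procedure can be simulated from $2T$ independent samples of $2v+w$. Let $S$ be their sum. Given the samples, the coordinates of $v$ are independent, with means $\mu_j=n^{-1/2}\tanh(2S_j/\sqrt n)$. Hence $\mathbb E\|\mu\|_2^2=O(T/n)$, and
$$\mathbb E[\langle\hat A,v\rangle^2\mid\text{samples},\hat A]\le\|\hat A\|_2^2\,(\|\mu\|_2^2+1/n).$$
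It follows that
$$\mathbb E\big[\langle\hat A,v\rangle^2\,\mathbf 1\{\|\hat A\|_2^2\le2r\sqrt n\}\big]=O(rT/\sqrt n)=O(1/r).$$
This gives (D.1) on average over $v$, and hence for some $v$.

*(ii)* If input $1$ is never used, the minimum-norm solution is $\hat A=0$ and (D.1) holds. Otherwise $\hat A=2v+\bar w_k$, where $\bar w_k$ is the mean of the first $k\le2T$ noise vectors met under input $1$. These vectors are i.i.d. standard Gaussian. By the chi-squared tail bound and a union bound, with probability at least $1-2Te^{-n/16}$ we have $\|\bar w_k\|_2^2\ge n/(2k)$ for all $k\le2T$. On this event $\|\hat A\|_2\ge rn^{1/4}/2-2$. So $\|\hat A\|_2^2>2r\sqrt n$ for large $n$, and (D.1) follows. ∎
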